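# A Short Proof of Asymptotic Normality in a Linear Panel Model with Spillovers along Multiple Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Possnig, Rotărescu and Song (2022) estimate spillovers between two groups of units in a short panel. Their main theorem says that the two studentized GMM estimators are jointly standard normal in the limit. Their proof takes nine lemmas and a conditional Berry–Esseen bound. This paper proves the theorem from two elementary lemmas, allowing random limiting variances and arbitrary relative group sizes. The original proof also uses three conditions that are missing from the statement. We assume these in weakened form, and show by example that the theorem is false without any one of them.

**Key words.** Network Spillovers; Short Panels; Helmert Transform; Local Dependence; Random Norming

**JEL Classification:** C12, C23, C31

## 1. Introduction

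When banks and firms are linked by loans, distress on either side can spread to the other. To measure both effects from a few years of data, one needs a joint limit distribution for the two sets of coefficients. The observations are dependent across units, and the instruments of one period depend on the errors of earlier periods. Possnig, Rotărescu and Song (2022), henceforth PRS, give such a limit distribution in their Theorem 3.1, on which their confidence intervals and tests rest.

In this paper, we give a short proof of that theorem. The savings come from three places.

1. We normalize before passing to the limit. The variances of the $T$ periods then add up to a constant, and normality follows from one telescoping sum of characteristic functions. This replaces four lemmas of PRS, together with the Berry–Esseen bound and the auxiliary Gaussian vectors.
2. We treat the estimated weighting matrix as a Gram matrix. One use of Hölder's inequality then removes the first-step estimator, the cluster means and the estimated instruments together.
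3. One law of large numbers, proved by truncation, handles both the Jacobian and the conditional variance.

Apart from elementary inequalities, we use only Lévy's continuity theorem and the Slutsky and continuous mapping theorems.

The statement needs a repair, because the five assumptions printed in PRS do not imply the conclusion. Their proof uses three more facts, concerning the timing of the instruments, the dependence across units and the size of the clusters. Assumption 3.6 below records these in weakened form, and Proposition 3.1 shows that none can be removed. Our theorem has the same estimator and conclusion as theirs, and assumes nothing that their proof does not use.

**Literature Review**

The estimator builds on the transform of Arellano and Bover (1995). We know of no proof of the theorem other than that of PRS. We keep two of their ideas: regrouping the moment vector by the date of the error, and bounding a variance by counting overlapping neighborhoods.

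The closest general theory is that of Kuersteiner and Prucha (2013, 2020). They arrange panel moments into a martingale difference array and justify random norming by a stable martingale central limit theorem. Here the errors are conditionally independent within a period, so we can condition on whole periods and do without that theorem. Conditioning in stages is familiar from two-phase sampling (Chen and Rao, 2007) and batched experiments (Zhang, Janson and Murphy, 2020). Telescoping characteristic functions is a classical device (see Dvoretzky, 1972).

Our notion of a local array is a simple version of near-epoch dependence (Jenish and Prucha, 2012). Two of our counterexamples adapt known phenomena: the dependence created by network hubs (Ogburn, Sofrygin, Díaz and van der Laan, 2017), and the variance bias of Neyman and Scott (1948).

Section 2 sets out the model, Section 3 states the assumptions and results, and Section 4 concludes. The Supplemental Note contains all proofs.

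## 2. Spillover between Two Groups of Units

The set of units $N$ consists of banks $N_B$ and firms $N_F$. For $K\in\{B,F\}$, the group $N_K$ has $n_K$ members and is divided into $\bar c_K$ nonrandom clusters. For any array $a=(a_i)$, let $a_i^C$ be its mean over the cluster of $i$. There are $L$ directed networks, and $N_{t,\ell}(i)$ is the set of in-neighbors of $i$ in network $\ell$ at date $t$. The numbers $L$ and $T\ge2$ are fixed. Outcomes satisfy
$$
y_{i,t}=W_{i,t}^\top\delta_K+v_i+f_{i,t}+\varepsilon_{i,t},\qquad i\in N_K,\quad t=1,\dots,T,
$$
where $f_{i,t}$ is constant within clusters. The vector $W_{i,t}$ stacks, in this order,

- the lagged outcome $y_{i,t-1}$;
- the averages of $y_{j,t-1}-y_{j,t-1}^C$ over $j\in N_{t-1,\ell}(i)\cap N_B$, for $\ell\le L$;
- the same averages over $j\in N_{t-1,\ell}(i)\cap N_F$;
- covariates $X_{i,t}$.

An empty average is zero.

The $\sigma$-field $\mathcal F_0$ contains the initial outcomes, the fixed effects and, as in the proofs of PRS, the initial networks. The $\sigma$-field $\mathcal F_s$ adds the regressors, time effects and networks up to date $s$, and the errors up to date $s-1$. We write $\mathbf E_s=\mathbf E[\,\cdot\mid\mathcal F_s]$.

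## 3. Estimation and Inference

### 3.1. The Estimator

The two groups are estimated separately. When only one group is involved, we drop $K$ and write $n=n_K$. For arrays indexed by $N_K$, put
$$
\langle a,b\rangle=\frac1n\sum_{i\in N_K}a_ib_i^\top,\qquad \|a\|_p=\Big(\frac1n\sum_{i\in N_K}|a_i|^p\Big)^{1/p},
$$
where $|\cdot|$ is the Euclidean norm. Products of arrays are taken unit by unit. For $t<T$, define
$$
a_{i,t}^H=\sum_{s=t}^Th_{s,t}(a_{i,s}-a_{i,s}^C),\qquad h_{t,t}=\sqrt{\frac{T-t}{T-t+1}},\qquad h_{s,t}=-\frac{h_{t,t}}{T-t}\quad(s>t).
$$
This transform annihilates $v_i+f_{i,t}$. Given instruments $Z_{i,t}$, the first step computes
$$
\hat A=\sum_{t<T}\langle Z_t-Z_t^C,y_t^H\rangle,\qquad \hat B=\sum_{t<T}\langle Z_t-Z_t^C,W_t^H\rangle,\qquad \tilde\delta=(\hat B^\top\hat B)^{-1}\hat B^\top\hat A.
$$
With $\hat g_i=\sum_{t<T}(Z_{i,t}-Z_{i,t}^C)(y_{i,t}^H-W_{i,t}^{H\top}\tilde\delta)$, the second step computes
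$$
\hat\Omega=\langle\hat g,\hat g\rangle,\qquad \hat V=(\hat B^\top\hat\Omega^{-1}\hat B)^{-1},\qquad \hat\delta=\hat V\hat B^\top\hat\Omega^{-1}\hat A.
$$

### 3.2. Asymptotic Theory

Limits are taken as $n_B,n_F\to\infty$. The first five assumptions are those of PRS, with their numbering. All assumptions apply to both groups, to all $1\le s\le T$ and $1\le t<T$, and to all large $n$. The letter $C\ge1$ denotes a constant.

**Assumption 3.1.** Given $\mathcal F_s$, the errors $\varepsilon_{i,s}$, $i\in N$, are independent and centered, with $\mathbf E_s\varepsilon_{i,s}^4\le C$. The variance $\sigma_{n,s}^2=\mathbf E_s\varepsilon_{i,s}^2$ is common to the group, and converges in probability to an $\mathcal F_0$-measurable $\sigma_s^2>0$.

**Assumption 3.2.** There is an $\mathcal F_t$-measurable array $Z_t^*$ with $\|Z_t-Z_t^*\|_4=o_P(1)$.

PRS ask for more, namely that $Z_{i,t}^*$ be an $\mathcal F_{t-1}$-measurable function of $W_{i,1},\dots,W_{i,t}$. The weight on the errors of date $s$, and its $\mathcal F_s$-measurable counterpart, are
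$$
\hat z_s=\sum_{t\le s\wedge(T-1)}h_{s,t}(Z_t-Z_t^C),\qquad z_s=\sum_{t\le s\wedge(T-1)}h_{s,t}(Z_t^*-Z_t^{*C}).
$$

**Assumption 3.3.** For some $\epsilon>0$, $\max_{i\in N_K}|\bigcup_\ell N_{s-1,\ell}(i)\cap N_K|=O_P((\log n)^\epsilon)$.

**Assumption 3.4.** (i) The eigenvalues of $\mathbf E_{s-1}\langle z_s,z_s\rangle$ exceed a positive constant.

(ii) There are $\mathcal F_0$-measurable matrices $B$ and $\Omega_s$, with $B^\top B$ and $\Omega_s$ nonsingular, such that
$$
\sum_{s=1}^T\mathbf E_{s-1}\langle z_s,W_s\rangle\to_PB,\qquad \mathbf E_{s-1}\big[\sigma_{n,s}^2\langle z_s,z_s\rangle\big]\to_P\Omega_s.
$$

**Assumption 3.5.** $\mathbf E_{s-1}\|z_s\|_4^4\le C$ and $\mathbf E_{s-1}\|W_s\|_4^4\le C$.

To state the conditions that PRS leave implicit, fix $s$ and $K$. A *local structure* consists of shocks $(e_j)_{j\in N}$ that are independent given $\mathcal F_{s-1}$, and $\mathcal F_{s-1}$-measurable sets $J(i)\subset N$ such that
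$$
\rho:=n^{-2}\,\#\{(i,j)\in N_K^2:J(i)\cap J(j)\ne\varnothing\}\to_P0.
$$
Let $\nu$ be a unit drawn uniformly from $N_K$, independently of everything else. An array $a$ is *local* if $a_\nu-a_\nu'\to_P0$ for some array $a'$ in which each $a_i'$ is an $\mathcal F_{s-1}$-measurable function of $(e_j)_{j\in J(i)}$.

Sums of local arrays are local. So is the product of local arrays $a,b$ with $a_\nu,b_\nu=O_P(1)$, because $ab-a'b'=(a-a')b+a'(b-b')$.

**Assumption 3.6.** (i) $Z_{i,t}-Z_{i,t}^*=\Delta_t\psi_{i,t}$, where $\psi_t$ is an $\mathcal F_t$-measurable array and $\Delta_t$ is a random matrix with $|\Delta_t|\,\|\psi_t\|_2=o_P(1)$.

(ii) The entries of $z_sW_s^\top$ and $z_sz_s^\top$ are local for some local structure.

(iii) $\bar c_K=o(n_K)$.

Each part is used in the Supplemental Note of PRS.

- Their Lemma 1.1 takes $Z_{i,t}-Z_{i,t}^*$ outside $\mathbf E_s$ for $s\ge t$. This is (i) with $\Delta_t=I$. A general $\Delta_t$ also admits instruments with estimated projection coefficients.
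- Their Lemma 1.2, whose argument they reuse for $z_sz_s^\top$, treats the $i$th summand as a function of the errors $\varepsilon_{j,s-1}$ of $i$ and its in-neighbors, given $\mathcal F_{s-1}$. It also treats pairs with overlapping neighborhoods as negligible. This is (ii) with $a'=a$. The approximation error that we allow makes room for the cluster means inside $W_s$ and $z_s$.
- Their Lemma 1.5 drops $\varepsilon_{i,s}^C$ from the residuals. Since $\mathbf E_s\|\varepsilon_s^C\|_2^2=\sigma_{n,s}^2\bar c_K/n_K$, part (iii) says exactly that these terms are negligible in mean square. It holds whenever the number of clusters is fixed.

**Theorem 3.1.** *Under Assumptions 3.1, 3.2, 3.4(ii), 3.5 and 3.6,*
$$
\begin{bmatrix}\sqrt{n_B}\,\hat V_B^{-1/2}(\hat\delta_B-\delta_B)\\[2pt] \sqrt{n_F}\,\hat V_F^{-1/2}(\hat\delta_F-\delta_F)\end{bmatrix}\to_dN(0,I).
$$

Assumptions 3.3 and 3.4(i) are not needed, and $n_B/n_F$ is unrestricted.

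The next two results concern Assumption 3.6 and play no part in the proof of the theorem. The first shows that it cannot be omitted.

**Proposition 3.1.** *For each part of Assumption 3.6, there is a design in which the conclusion of Theorem 3.1 fails, although the other two parts and all five assumptions of PRS hold.*

The second derives it from conditions on the model.

**Proposition 3.2.** *Assumption 3.6 follows from Assumptions 3.1 and 3.5 and the following conditions.*

*(a) The number of clusters is bounded, and the smallest cluster size diverges.*

*(b) The pairs $(y_{j,s-1},X_{j,s})$, $j\in N$, are independent given $\mathcal F_{s-1}$.*

*(c) At each date, with the $L$ networks pooled, each unit of $N_K$ has at most $d_K$ in-neighbors, and each unit of $N$ is an in-neighbor of at most $d_K$ units of $N_K$, where $d_K=o_P(\sqrt{n_K})$.*

*(d) $Z_{i,t}=\hat\Pi_t\varphi_{i,t}$ and $Z_{i,t}^*=\Pi_t\varphi_{i,t}$, where $\Pi_t=O_P(1)$ is $\mathcal F_{t-1}$-measurable, $\hat\Pi_t-\Pi_t=o_P(1)$, and $\varphi_{i,t}$ is a fixed vector of polynomials of degree at most two in $(W_{i,r},W_{i,r}^C)_{1\le r\le t}$.*

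The choice $Z_{i,t}=W_{i,t}$ and the projection instruments (A)–(C) of PRS have the form in (d).

## 4. Conclusion

The limit theorem of PRS follows from second-moment bounds and one telescoping identity. Stating its implicit conditions also shows what to check in applications: the links leaving a unit matter as well as those entering it, and very small clusters can make the standard errors too small.

---

# Supplemental Note

Section A proves Theorem 3.1. Section B proves the two propositions.

## A. Mathematical Proofs

**Lemma A.1.** *If a real array $a$ is local at date $s$ and $\mathbf Ea_\nu^2=O(1)$, then*
$$
\mathcal L(a):=\frac1n\sum_{i\in N_K}(a_i-\mathbf E_{s-1}a_i)\to_P0.
$$

**Proof:** Let $a'$ be the approximating array, and let $a_i''$ be $a_i'$ clipped to $[-M,M]$. Then $|a_i-a_i''|\le a_i^2/M+\min(|a_i-a_i'|,2M)$, so
$$
\mathbf E|\mathcal L(a-a'')|\le2\mathbf E|a_\nu-a_\nu''|\le2\mathbf Ea_\nu^2/M+o(1).
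$$
Given $\mathcal F_{s-1}$, the covariance of $a_i''$ and $a_j''$ is at most $M^2$, and it vanishes when $J(i)\cap J(j)=\varnothing$. Hence $\mathbf E\mathcal L(a'')^2\le M^2\mathbf E\rho\to0$. Let $n\to\infty$ and then $M\to\infty$. ∎

**Lemma A.2.** *For each $s$, let the real variables $x_{i,s}$, $i\in N$, be independent and centered given $\mathcal F_s$, and $\mathcal F_{s+1}$-measurable if $s<T$. Suppose that*
$$
\sum_i\mathbf E_s|x_{i,s}|^3\to_P0,\qquad\sum_i\mathbf E_sx_{i,s}^2\to_P\tau_s,
$$
*where each $\tau_s$ is $\mathcal F_0$-measurable and $\tau=\sum_s\tau_s$ is nonrandom. Then $\mathbf E\exp(\mathrm i\sum_{i,s}x_{i,s})\to e^{-\tau/2}$.*

**Proof:** For a centered $x$ with variance $\omega$, comparing both terms on the left with $1-\omega/2$ gives
$$
|\mathbf Ee^{\mathrm ix}-e^{-\omega/2}|\le\mathbf E|x|^3/6+\min(\omega/2,\omega^2/8)\le\mathbf E|x|^3,
$$
since the minimum is at most $\omega^{3/2}/4$. Put $S_s=\sum_ix_{i,s}$. Apply this bound given $\mathcal F_s$, and use $|\prod\alpha_i-\prod\beta_i|\le\sum|\alpha_i-\beta_i|$ for points of the unit disc. The two hypotheses yield
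$$
D_s:=\mathbf E_se^{\mathrm iS_s}-e^{-\tau_s/2}\to_P0.
$$
Let $\Phi_s=\exp(\mathrm i\sum_{r\le s}S_r-\frac12\sum_{r>s}\tau_r)$, so that $\Phi_0=e^{-\tau/2}$. The difference $\Phi_s-\Phi_{s-1}$ is $e^{\mathrm iS_s}-e^{-\tau_s/2}$ times an $\mathcal F_s$-measurable factor of modulus at most one. Since $|D_s|\le2$,
$$
|\mathbf E\Phi_T-e^{-\tau/2}|\le\sum_s\mathbf E|D_s|\to0.\qquad∎
$$

**Proof of Theorem 3.1:** We work within one group until Step 3. Jensen's inequality gives $\|a^C\|_p\le\|a\|_p$, so Assumptions 3.1, 3.2 and 3.5 imply
$$
\|z_s\|_4+\|W_s\|_4+\|\varepsilon_s\|_4+\|z_s\varepsilon_s\|_4=O_P(1),\qquad\|\hat z_s-z_s\|_4=o_P(1).\tag{A.1}
$$
If $a$ is $\mathcal F_s$-measurable and $\eta$ is either $\varepsilon_s$ or $\varepsilon_s^2-\sigma_{n,s}^2$, then $\mathbf E_s|\langle a,\eta\rangle|^2\le C\|a\|_2^2/n$ by Assumption 3.1. By Chebyshev's inequality,
$$
|\langle a,\eta\rangle|=\|a\|_2\,O_P(n^{-1/2}).\tag{A.2}
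$$
Exchange the sums over $s$ and $t$ in Section 3.1, and note that $\hat z_s$ sums to zero over each cluster. This gives
$$
\hat B=\sum_s\langle\hat z_s,W_s\rangle,\qquad\hat U:=\hat A-\hat B\delta=\sum_s\langle\hat z_s,\varepsilon_s\rangle,\qquad\hat g=\sum_s\hat z_s\hat\varepsilon_s,
$$
where $\hat\varepsilon_{i,s}=\varepsilon_{i,s}-\varepsilon_{i,s}^C-(W_{i,s}-W_{i,s}^C)^\top(\tilde\delta-\delta)$.

*Step 1: The limits of $\hat B$ and $\hat U$.* The constant array $\sigma_{n,s}^2$ is bounded by $C$, and it is local because it is approximated by $\sigma_s^2$. So the entries of $z_sW_s^\top$ and $\sigma_{n,s}^2z_sz_s^\top$ are local by Assumption 3.6(ii), and have bounded mean squares by Assumption 3.5. Lemma A.1, Assumption 3.4(ii) and (A.1) give
$$
\hat B\to_PB,\qquad\sigma_{n,s}^2\langle z_s,z_s\rangle\to_P\Omega_s.\tag{A.3}
$$
By Assumption 3.6(i) and (A.2),
$$
\langle\hat z_s-z_s,\varepsilon_s\rangle=\sum_{t\le s\wedge(T-1)}h_{s,t}\Delta_t\langle\psi_t-\psi_t^C,\varepsilon_s\rangle=o_P(n^{-1/2}).
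$$
Using (A.2) once more,
$$
\sqrt n\,\hat U=\sqrt n\sum_s\langle z_s,\varepsilon_s\rangle+o_P(1)=O_P(1).\tag{A.4}
$$
In particular, $\tilde\delta-\delta=(\hat B^\top\hat B)^{-1}\hat B^\top\hat U\to_P0$.

*Step 2: The limit of $\hat\Omega$.* In a cluster of size $m$, expanding the fourth power gives $\mathbf E(\varepsilon_{i,s}^C)^4\le3C/m^2$. Thus $\mathbf E\|\varepsilon_s^C\|_4^4\le3C\bar c_K/n\to0$, and so $\|\hat\varepsilon_s-\varepsilon_s\|_4=o_P(1)$. Put $g=\sum_sz_s\varepsilon_s$. By Hölder's inequality and (A.1),
$$
\|\hat g-g\|_2\le\sum_s\big(\|\hat z_s-z_s\|_4\|\varepsilon_s\|_4+\|\hat z_s\|_4\|\hat\varepsilon_s-\varepsilon_s\|_4\big)=o_P(1).
$$
Since $\|g\|_2=O_P(1)$, it follows that $\hat\Omega=\langle g,g\rangle+o_P(1)$. Now
$$
gg^\top=\sum_s\sigma_{n,s}^2z_sz_s^\top+\sum_sz_sz_s^\top(\varepsilon_s^2-\sigma_{n,s}^2)+\sum_{r<s}\big[(z_rz_s^\top+z_sz_r^\top)\varepsilon_r\big]\varepsilon_s.
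$$
Each entry of each term in the last two sums has the form $a\eta$ of (A.2), with $\|a\|_2=O_P(1)$ by (A.1). Averaging over units and using (A.3), we obtain $\hat\Omega\to_P\Omega:=\sum_s\Omega_s$, which is positive definite.

*Step 3: Joint normality.* Let $\Gamma=(B^\top\Omega^{-1}B)^{-1/2}B^\top\Omega^{-1}$. This matrix is $\mathcal F_0$-measurable, and $\Gamma\Omega\Gamma^\top=I$. By Steps 1 and 2,
$$
\sqrt n\,\hat V^{-1/2}(\hat\delta-\delta)=\hat V^{1/2}\hat B^\top\hat\Omega^{-1}\sqrt n\,\hat U=\Gamma\sqrt n\sum_s\langle z_s,\varepsilon_s\rangle+o_P(1).\tag{A.5}
$$
Restore the group subscript. Fix a vector $b=(b_B^\top,b_F^\top)^\top$, and set
$$
\lambda_K=\Gamma_K^\top b_K,\qquad x_{i,s}=n_K^{-1/2}\lambda_K^\top z_{i,s}\varepsilon_{i,s}\quad(i\in N_K).
$$
Then $\sum_{i,s}x_{i,s}$ is the inner product of $b$ with the leading terms of (A.5), stacked over the two groups. By (A.1) and (A.3),
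$$
\sum_{i\in N_K}\mathbf E_s|x_{i,s}|^3\le\frac{C|\lambda_K|^3\|z_s\|_4^3}{\sqrt{n_K}}\to_P0,\qquad\sum_{i\in N_K}\mathbf E_sx_{i,s}^2\to_P\lambda_K^\top\Omega_{s,K}\lambda_K.
$$
The variance limits are $\mathcal F_0$-measurable. Their sum over $s$ and $K$ is $|b|^2$, because $\Gamma_K\Omega_K\Gamma_K^\top=I$. Lemma A.2 gives $\mathbf E\exp(\mathrm i\sum_{i,s}x_{i,s})\to e^{-|b|^2/2}$ for every $b$. The theorem follows from Lévy's continuity theorem and (A.5). ∎

## B. Further Results on Assumption 3.6

**Proof of Proposition 3.1:** We modify one design in three ways. Take $T=2$, $L=1$, $\delta_B=\delta_F=0$ and $v_i=f_{i,t}=0$. Let the errors be independent fair signs, so that $y_{i,t}=\varepsilon_{i,t}$ for $t=1,2$.

Each group is a single cluster of $n=16m$ units, labeled $(w,k)\in\{-1,1\}^4\times\{1,\dots,m\}$. The 32 banks and firms with a given $k$ form a *block*. Unit $i=(w,k)$ has $y_{i,0}=w_1$, $X_{i,1}=w_4$ and $X_{i,2}=0$. At all dates, its in-neighbors are two other members of its block: a bank with initial outcome $w_2$ and a firm with initial outcome $w_3$. (The link formation rule of PRS generates this network, and the one below, if its unit-specific shock is taken to be the label.)

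Then $W_{i,1}=w$ and $\mathbf E_1W_{i,2}=0$. With $Z_{i,1}=Z_{i,1}^*=W_{i,1}$, we have $z_{i,1}=-z_{i,2}=w/\sqrt2$. All five assumptions of PRS hold, with $B=I/\sqrt2$ and $\Omega_s=I/2$, so that $\Gamma=I$. They continue to hold, with the same limits, in each modification below.

Assumption 3.6 also holds in this design. In part (ii), the arrays for $s=1$ are nonrandom. For $s=2$, take $e_j=\varepsilon_{j,1}$, let $J(i)$ be the block of $i$, and note that the group means of the errors tend to zero.

*Without part (i).* Let $Z_{i,1}=w+n^{-1/4}\varepsilon_{i,1}\mathbf e_1$, where $\mathbf e_1$ is the first basis vector, and keep $Z_{i,1}^*=w$. Parts (ii) and (iii) are unaffected, and
$$
n^{1/4}\hat U=\frac{\mathbf e_1}{\sqrt2}\langle\varepsilon_1-\varepsilon_1^C,\varepsilon_1-\varepsilon_2\rangle+O_P(n^{-1/4})\to_P\frac{\mathbf e_1}{\sqrt2}.
$$
Since (A.3) still holds and $\hat U\to_P0$, we have $\tilde\delta\to_P\delta$, and Step 2 applies. The studentized estimator equals $(I+o_P(1))\sqrt n\,\hat U$, whose norm diverges in probability.

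*Without part (ii).* Choose two firms $p_1$ and $p_{-1}$ with initial outcomes $1$ and $-1$. Replace the firm neighbor of every bank $(w,k)$ by $p_{w_3}$. Each unit still has two in-neighbors, and parts (i) and (iii) are unaffected.

With probability $1/4$, both chosen firms repeat their initial outcomes at date 1. On this event, the third regressor changes by the same amount for every bank between dates 1 and 2, so the third column of $\hat B_B$ is zero. Thus $\hat\delta_B$ and $\hat V_B$ fail to exist with probability at least $1/4$, for every $n$.

*Without part (iii).* Divide each group into the clusters $\{(w,k),(-w,k)\}$. Part (i) is unaffected, and part (ii) holds because each cluster lies inside a block. Step 1 is unchanged, and Step 3 applied to (A.4) gives $\sqrt n\,\hat U\to_dN(0,I)$.

The Hölder bound of Step 2 now holds with $g_i=\sum_sz_{i,s}(\varepsilon_{i,s}-\varepsilon_{i,s}^C)$. These vectors are bounded and independent across clusters, with $\mathbf Eg_ig_i^\top=ww^\top/2$. Hence $\hat\Omega\to_PI/2$, and the studentized estimator converges to $N(0,2I)$. ∎

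**Proof of Proposition 3.2:** Part (iii) follows from (a). Assumption 3.5 gives $\mathbf E\|\varphi_t\|_2^2=O(1)$, so part (i) holds with $\Delta_t=\hat\Pi_t-\Pi_t$ and $\psi_t=\varphi_t$.

For part (ii), take $e_j=(y_{j,s-1},X_{j,s})$ and $J(i)=\{i\}\cup\bigcup_\ell N_{s-1,\ell}(i)$. By (b) and (c), this is a local structure, with $\rho\le(d_K+1)^2/n$.

First, $W_s$ is local. For $s=1$, this holds because $y_0^C$ is $\mathcal F_0$-measurable. For $s\ge2$, the array $y_{s-1}^C-\varepsilon_{s-1}^C$ is $\mathcal F_{s-1}$-measurable. So $W_{i,s}$ has the required form apart from neighborhood averages of $\varepsilon_{j,s-1}^C$. Given $\mathcal F_{s-1}$, each such average has mean square at most $C$ divided by the smallest cluster size, and this tends to zero.

Second, if a real array $a$ is local and $\mathbf Ea_\nu^2=O(1)$, then $a^C$ is local. Indeed, let $1_c$ be the indicator of cluster $c$. By Lemma A.1 and (a),
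$$
\|a^C-\mathbf E_{s-1}a^C\|_1=\sum_c|\mathcal L(a1_c)|\to_P0.
$$

Taking sums, products and cluster means, we find in turn that $W_s^C$, $\varphi_s$ and $\varphi_s^C$ are local for $s<T$. For such $s$, the array $z_s$ equals $h_{s,s}\Pi_s(\varphi_s-\varphi_s^C)$ plus an $\mathcal F_{s-1}$-measurable array. The array $z_T$ is $\mathcal F_{T-1}$-measurable. Hence $z_s$ is local for every $s$, and so are the entries of $z_sW_s^\top$ and $z_sz_s^\top$. ∎
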